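# A Short Proof of Weak Convergence and *m* out of *n* Bootstrap Consistency for Asymptotically Tight *M*-Estimators with Functional Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouzebda, Elhattab and Ferfache (2022) state that a rescaled $M$-estimator with an estimated nuisance function converges weakly to the maximizer of a Gaussian process, and that the $m$ out of $n$ bootstrap reproduces this limit. Their hypotheses are high-level conditions on rates, local expansions, entropy and finite-dimensional convergence. We give one short proof of both assertions under a weakened subset of these hypotheses, with an evident misprint corrected. From empirical process theory it uses only symmetrization and Dudley's bound. For a finite-dimensional parameter we obtain the whole theorem. In a general Banach space we prove that each assertion holds if and only if the rescaled estimator concerned is asymptotically tight. An example in $\ell^2$ shows that the published statement, which omits tightness, is false in infinite dimension.

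**Keywords** $M$-estimation · $m$ out of $n$ bootstrap · Nuisance parameter · Argmax theorem · Sampling without replacement

**AMS Subject Classification** Primary: 62G09 · 62G20; Secondary: 60F17

## 1 Introduction

Many semiparametric estimators are computed in two steps. A nuisance function $h^0$ is estimated by some $\hat h$, and the parameter of interest $\theta_0$ is then estimated by a maximizer $\theta_n$ of an empirical criterion $\theta\mapsto\mathbb P_n\mathbf m_{\theta,\hat h}$. For a non-smooth criterion the rate $r_n$ may differ from $\sqrt n$, and the limit of $r_n(\theta_n-\theta_0)$ is typically the maximizer of a Gaussian process (Kim and Pollard 1990). Its law is seldom explicit, and the ordinary bootstrap may fail to estimate it. A standard remedy is to resample only $m=o(n)$ observations (Bickel et al. 1997).

Lee and Pun (2006) justified this remedy for vector-valued $M$-estimators. Lee (2012) considered Banach-valued parameters without a nuisance function. Delsol and Van Keilegom (2020) found the limit law for a Euclidean parameter in the presence of a nuisance function. Bouzebda, Elhattab and Ferfache (2022), hereafter BEF, combine the last two settings in their main result, Theorem 3.9.

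We know of no proof of that theorem other than theirs. It first establishes weak convergence of the criterion process and conditional weak convergence of its bootstrap version, and then applies two argmax theorems. On the way it uses Poissonization, a multiplier inequality, functional central limit theorems for triangular arrays, three lemmas of Delsol and Van Keilegom, two lemmas of Lee, and one of Cheng and Huang (2010).

The purpose of this paper is to replace that chain by a direct argument, common to the estimator and its bootstrap version. It has three steps.

1. We condition on the resampling counts rather than on the data. Repeated observations form a fraction $O(m/n)$ of the resample on average, so one chaining estimate serves both the sample and the resample.
2. We remove the nuisance estimator by comparing sampling with and without replacement, through a single value of a characteristic function.
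3. We approximate the estimator by a Lipschitz function of finitely many values of the criterion. The assumed finite-dimensional convergence, conditional or not, then gives the result. No weak convergence in a function space is needed.

BEF state their theorem in an arbitrary Banach space, and apply the argmax theorem with bounded sets in place of compact sets. This is not legitimate, and Proposition 3.4 gives a counterexample to the statement. We prove that the conclusions hold exactly when the rescaled estimators are asymptotically tight, which is automatic in finite dimension. With the conventions of Remark 3.1, our theorem therefore covers every case in which the published conclusion is true.

Several ingredients have earlier sources. The chaining estimate follows the pattern of the proof of Theorem 2.11.1 in van der Vaart and Wellner (1996), hereafter VW. The absorption argument that opens the proof of Lemma 5.3 is that of Delsol and Van Keilegom (2020), and goes back to Pakes and Pollard (1989). Lemma 5.2 is, apart from the constant, Proposition 4.1 of Bobkov (2004); we include a short proof. Comparisons between the two ways of resampling appear in Bickel et al. (1997). Conditional limits are derived from unconditional estimates in VW (Section 2.9) and in Bücher and Kojadinovic (2019). Lemma 5.4 takes the place of the argmax theorem, for which see VW (Theorem 3.2.2) and Cox (2022).

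Section 2 fixes the notation, Section 3 states the results, and Section 4 comments on them. The theorem is proved in Section 5, and the Appendix contains the counterexample.

## 2 Notation

The observations $X_1,X_2,\dots$ are i.i.d. with law $\mathbb P$, and are the coordinates of a product space. The resampling variables are defined on a further factor, and $\mathbb P_W$ denotes integration over that factor with the data fixed. A star indicates outer probability or outer expectation. We write $\mathbb P_k$ for the empirical measure of $X_1,\dots,X_k$, and $\widehat{\mathbb P}_m$ for that of $m=m_n$ draws with replacement from $X_1,\dots,X_n$. For a signed measure $\mu$, put $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu g|$.

The parameter set $\Theta$ lies in a Banach space $\mathcal B$, and $B_K=\{\gamma\in\mathcal B:\|\gamma\|<K\}$. The nuisance parameter lies in a metric space $(\mathcal H,d_{\mathcal H})$. The criterion functions $\mathbf m_{\theta,h}$ are measurable and integrable. The estimators are $(\theta_n,\hat h)$, and their bootstrap versions are $(\theta_m,\hat h_m)$. We treat two cases at once.

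| | $k$ | $\mathbb Q$ | $h_k$ | $\hat\gamma_n$ | $\mathbf P$ |
|---|---|---|---|---|---|
| Case (i) | $n$ | $\mathbb P_n$ | $\hat h$ | $r_n(\theta_n-\theta_0)$ | $\mathbb P^*$ |
| Case (ii) | $m$ | $\widehat{\mathbb P}_m$ | $\hat h_m$ | $r_m(\theta_m-\theta_0)$ | $\mathbb P^*\mathbb P_W^*$ |

In both cases $\mathbf P$ is monotone and subadditive, and the symbols $o_{\mathbf P}$ and $O_{\mathbf P}$ refer to it.

Let $BL_1$ be the set of 1-Lipschitz functions bounded by 1. For a separable Borel limit $U$, weak convergence $U_n\Rightarrow U$ is equivalent to
$$\sup_{\phi\in BL_1}|\mathbb E^*\phi(U_n)-\mathbb E\phi(U)|\to0$$
(VW, Section 1.12). We write $U_n\Rightarrow U$ i.p. if the same supremum, with $\mathbb P_W^*$ in place of $\mathbb E^*$, tends to zero in outer probability. Approximating an indicator from above by Lipschitz functions, we see that the first mode in case (i), and the second in case (ii), imply
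$$\limsup_n\mathbf P(U_n\in\mathcal F)\le\mathbb P(U\in\mathcal F)\quad\text{for every closed }\mathcal F.\tag{1}$$

Let $r_k\uparrow\infty$, $v_k\to\infty$ and $\alpha_k=r_k^\nu\ell(r_k)$, where $\nu>1$ and $\ell$ is slowly varying at infinity. Suppressing the index $k$, put
$$f_{\gamma,h}=\alpha_k(\mathbf m_{\theta_0+\gamma/r_k,h}-\mathbf m_{\theta_0,h}),\qquad f_\gamma=f_{\gamma,h^0},\qquad g_{\gamma,h}=f_{\gamma,h}-f_\gamma .$$
For probability measures $\mu,\mu'$, put
$$D_{K,R}(\mu,\mu')=\sup_{\gamma\in B_K,\ d_{\mathcal H}(h,h^0)\le R/v_k}\frac{|(\mu-\mu')g_{\gamma,h}|}{1+|\mu f_{\gamma,h}|+|\mu f_\gamma|+|\mu' f_{\gamma,h}|+|\mu' f_\gamma|}.$$

Define the classes
$$\mathcal M_\delta=\{\mathbf m_{\theta,h^0}-\mathbf m_{\theta_0,h^0}:\|\theta-\theta_0\|\le\delta\},$$
$$\mathcal M_\delta(\eta)=\{\mathbf m_{\theta,h^0}-\mathbf m_{\psi,h^0}:\theta,\psi\in\theta_0+B_\delta,\ \|\theta-\psi\|<\eta\}.$$
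Let $\mathbf M_\delta$ be an envelope of $\mathcal M_\delta$, replaced if necessary by its measurable majorant, and let $F_K=\alpha_k\mathbf M_{K/r_k}$. Covering numbers are denoted by $N$. A class is *$\mathbb P$-measurable* if $\sup_f|\sum_{i\le n}c_if(X_i)|$ is measurable in the completed product space for all $n$ and all $c\in\mathbb R^n$.

Finally, let
$$\omega_K(U,\delta)=\sup\{|U(\gamma)-U(\gamma')|:\gamma,\gamma'\in B_K,\ \|\gamma-\gamma'\|<\delta\}.$$
Processes $U_n$ are *asymptotically equicontinuous* if $\lim_{\delta\downarrow0}\limsup_n\mathbf P(\omega_K(U_n,\delta)>\eta)=0$ for all $K,\eta>0$. If also $U_n(0)=0$, then $\sup_{B_K}|U_n|=O_{\mathbf P}(1)$, because $\sup_{B_K}|U_n|\le\lceil K/\delta\rceil\,\omega_K(U_n,\delta)$.

## 3 Main Results

### 3.1 Weak Convergence

We keep the labels of BEF and list only what we use. The first conditions concern the model. They are required for all $K,R,\eta>0$, as $k\to\infty$.

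**(C2)** $\theta_0$ is an interior point of $\Theta$.

**(C3)** $D_{K,R}(\mathbb P_k,\mathbb P)=o_{\mathbb P^*}(1)$.

**(C4)** $k^{-1}\mathbb PF_K^2=O(1)$ and $k^{-1}\mathbb PF_K^2\mathbb 1\{F_K>\eta k\}\to0$.

**(C5)** $\lim_{\delta\downarrow0}\limsup_k s_k(\delta)=0$, where
$$s_k(\delta)=\sup\{k^{-1}\mathbb P(f_\gamma-f_{\gamma'})^2:\gamma,\gamma'\in B_K,\ \|\gamma-\gamma'\|<\delta\}.$$

**(C9)** For some $\delta_0>0$ we have $\int_0^\infty\sqrt{\log\mathcal N(u)}\,du<\infty$, where
$$\mathcal N(u)=\sup_{\delta\le\delta_0}\sup_QN\big(u\|\mathbf M_\delta\|_{Q,2},\mathcal M_\delta,L^2(Q)\big)$$
and $Q$ runs over finitely supported probability measures with $\|\mathbf M_\delta\|_{Q,2}>0$.

**(C10)** The classes $\mathcal M_\delta(\eta)$ and $\{f^2:f\in\mathcal M_\delta(\eta)\}$ are $\mathbb P$-measurable for all $\delta>0$.

The next conditions concern the estimators. Each carries its first label in case (i) and its second in case (ii).

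**(C1), (CB1)** $\|\hat\gamma_n\|=O_{\mathbf P}(1)$, $v_kd_{\mathcal H}(h_k,h^0)=O_{\mathbf P}(1)$ and $\alpha_k/r_k^2=O(1)$.

**(C7), (CB3)** There are a random linear form $W_k$, a deterministic bilinear form $V$ and $\beta_k=o_{\mathbf P}(1)$ such that, as $u\to0$,
$$\mathbb P(\mathbf m_{\theta_0+u,h_k}-\mathbf m_{\theta_0,h_k})=W_k(u)+V(u,u)+\beta_k\|u\|^2+o(\|u\|^2),$$
$$\mathbb P(\mathbf m_{\theta_0+u,h^0}-\mathbf m_{\theta_0,h^0})=V(u,u)+o(\|u\|^2).$$
The form $L_n=(\alpha_k/r_k)W_k$ has norm $O_{\mathbf P}(1)$, and $u\mapsto V(u,u)$ is uniformly continuous on balls.

**(C8), (CB4)** Put $Z_n(\gamma)=L_n(\gamma)+\mathbb Qf_\gamma$. There is a process $\mathbb Z=\Lambda+\mathbb G$, with $\Lambda$ continuous and $\mathbb G$ centered Gaussian, such that $Z_n|_\Gamma\Rightarrow\mathbb Z|_\Gamma$ for every finite $\Gamma\subset\mathcal B$. In case (ii) the convergence is i.p.

**(C11), (CB5)** For every $K$, $\ \mathbb Qf_{\hat\gamma_n,h_k}\ge\sup_{\gamma\in B_K}\mathbb Qf_{\gamma,h_k}-o_{\mathbf P}(1)$.

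Two conditions concern case (ii) alone.

**(AB1)** $m\to\infty$, $m=o(n)$ and $\alpha_m=o(\alpha_n)$.

**(CB2)** $D_{K,R}(\widehat{\mathbb P}_m,\mathbb P_n)=o_{\mathbf P}(1)$ for all $K,R>0$, with $k=m$.

Asymptotic tightness is the following property, in which $\mathcal C^\delta$ is the open $\delta$-neighborhood of $\mathcal C$.

**(T)** For every $\epsilon>0$ there is a compact $\mathcal C\subset\mathcal B$ such that $\limsup_n\mathbf P(\hat\gamma_n\notin\mathcal C^\delta)\le\epsilon$ for all $\delta>0$.

**Remark 3.1** Apart from (T), these conditions follow from those of BEF with the same labels, read as follows.

(i) In (C11) and (CB5), BEF print $\theta_0$ under a supremum over $\theta$. We read $\theta$, as their proof does. Also as in their proof, the remainders $o(\|u\|^2)$ are uniform in $n$ and in the sample.

(ii) In (C3) and (CB2), BEF print $f_{\gamma,h}+f_\gamma$ in the numerator, whereas their proof uses the difference. Both readings are covered. If $D^+$ is the printed supremum, applying its definition at $h$ and at $h^0$ gives $D_{K,R}\le3D^+$.

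(iii) Our (C4) is the Lindeberg condition that BEF, in their Remark 3.10, offer as a weakening of their (C4) for part (i) only. Our (C5) is the double-limit form of theirs. The conditions on $L_n$ and $V$ follow from their Hölder bounds.

(iv) Their conditional orders "$o_{\mathbb P_W^*}(1)$ i.p." and "$O_{\mathbb P_W^*}(1)$ i.p." imply $o_{\mathbf P}(1)$ and $O_{\mathbf P}(1)$, by bounded convergence along subsequences. For the second, note that $U_n=O_{\mathbf P}(1)$ if and only if $\mathbf P(|U_n|>c_n)\to0$ whenever $c_n\to\infty$.

(v) Finite-dimensional distributions do not determine a maximizer. As in the proof of BEF, $\mathbb Z$ is the version with continuous paths. As their definition of conditional weak convergence requires, its maximizer is a separable Borel random element, and hence is tight.

**Theorem 3.2** *Assume (C2)–(C5), (C9) and (C10). Suppose that almost every path of $\mathbb Z$ is continuous and has a unique maximizer $\gamma_0$, a separable Borel random element of $\mathcal B$.*

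*(i) Assume (C1), (C7), (C8) and (C11). Then*
$$r_n(\theta_n-\theta_0)\Rightarrow\gamma_0$$
*if and only if (T) holds in case (i).*

*(ii) Assume (AB1), (CB1)–(CB5) and $r_n\|\theta_n-\theta_0\|=O_{\mathbb P^*}(1)$. Then*
$$r_m(\theta_m-\theta_n)\Rightarrow\gamma_0\quad\text{i.p.}$$
*if and only if (T) holds in case (ii).*

*If $\mathcal B$ is finite-dimensional, then (T) follows from the other assumptions in each part.*

**Remark 3.3** Several hypotheses of BEF's Theorem 3.9 are not used:

- the Glivenko–Cantelli condition (A2);
- the bound (B2) on the modulus of the empirical process;
- the local boundedness (C6) of the criterion;
- the nondegeneracy of $\mathbb G$ and the behavior of $\mathbb Z$ at infinity, in (C8);
- (C11), in part (ii);
- the stronger uniform integrability in their (C4), and the accompanying restriction $a_m^2m^{-1/2}\log n/\log(n/m+1)\to0$, where $a_m^{-1}=O(1)$.

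### 3.2 The Role of Tightness

**Proposition 3.4** *There is a model with $\mathcal B=\ell^2$ that satisfies all the hypotheses of both parts of BEF's Theorem 3.9, with either sign in (C3) and (CB2), and in which both conclusions fail.*

## 4 Concluding Remarks

In the proof below, the conditional law of the resample matters in only two places: the comparison with sampling without replacement, and the final use of (CB4). Every other estimate is unconditional, which is why the two parts share one proof. The Gaussian form of $\mathbb Z$ plays no role.

In infinite dimension, (T) has to be checked in each application. The counterexample is driven by the nuisance estimator, so it says nothing about the results of Lee (2012). It also leaves untouched the applications in BEF, whose parameters of interest are Euclidean.

## 5 Mathematical Developments

Throughout, the assumptions of the relevant part of Theorem 3.2 are in force. By (C2), $f_{\gamma,h}$ is defined on any given ball for large $n$. Putting $u=\gamma/r_k$ in (C7) or (CB3), and using $\alpha_k/r_k^2=O(1)$, we get, uniformly on balls,
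$$\mathbb Pf_\gamma=\alpha_kr_k^{-2}V(\gamma,\gamma)+o(1),\qquad\mathbb Pg_{\gamma,h_k}=L_n(\gamma)+o_{\mathbf P}(1).\tag{2}$$

We use two textbook inequalities, in which $\xi_1,\dots,\xi_n$ are independent random signs, independent of everything else.

*Symmetrization* (VW, Lemma 2.3.6). If $U_1,\dots,U_n$ are processes with integrable marginals, defined on distinct factors of a product space, then
$$\mathbb E^*\sup_t\Big|\sum_i\big(U_i(t)-\mathbb EU_i(t)\big)\Big|\le2\,\mathbb E^*\sup_t\Big|\sum_i\xi_iU_i(t)\Big|.$$

*Dudley's bound* (VW, Lemma 2.2.7 and Corollary 2.2.8). Let $|\cdot|$ be the Euclidean norm. If $0\in A\subset\mathbb R^n$ and $\sigma=\sup_{a\in A}|a|$, then, with a universal constant $C$,
$$\mathbb E_\xi\sup_{a\in A}\Big|\sum_i\xi_ia_i\Big|\le C\int_0^\sigma\sqrt{\log N(x,A,|\cdot|)}\,dx.$$

**Lemma 5.1** *For each $\mu\in\{\mathbb P,\mathbb P_k,\mathbb P_n,\mathbb Q\}$, the processes $\gamma\mapsto\mu f_\gamma$ are asymptotically equicontinuous. So are the processes $Z_n$.*

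*Proof.* The case $\mu=\mathbb P$ follows from (2). The claim for $Z_n$ follows from the case $\mu=\mathbb Q$, since $\|L_n\|=O_{\mathbf P}(1)$. For the three random measures it suffices to show that
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E^*\omega_K\big((\mu-\mathbb P)f_\cdot,\delta\big)=0.\tag{3}$$
As $\mathbb P_n=\mathbb P_W\mathbb Q$, convexity reduces the case of $\mathbb P_n$ to that of $\mathbb Q$.

Both $\mathbb P_k$ and $\mathbb Q$ have the form $k^{-1}\sum_{i\le n}w_i\delta_{X_i}$, where the counts $w_i$ are independent of the data and sum to $k$. Moreover
$$\tau_n:=k^{-1}\,\mathbb E\sum_iw_i(w_i-1)\to0,$$
since $\tau_n=(m-1)/n$ for multinomial counts and $\tau_n=0$ otherwise. We apply the two inequalities with the counts fixed, and then average over their finitely many values. Condition (C10) justifies the uses of Fubini's theorem.

Let $A\subset\mathbb R^n$ be the set of vectors with coordinates
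$$a_i=k^{-1}w_i(f_\gamma-f_{\gamma'})(X_i),\qquad\gamma,\gamma'\in B_K,\quad\|\gamma-\gamma'\|<\delta,$$
and let $\sigma=\sup_A|a|$. Then $|a_i|\le b_i:=2k^{-1}w_iF_K(X_i)$, and (C4) gives
$$\mathbb E|b|^2=4(1+\tau_n)k^{-1}\mathbb PF_K^2=O(1).$$
At most $k$ counts equal 1, and the others satisfy $w_i^2\le2w_i(w_i-1)$. Hence, for $b_*=\max_ib_i$ and every $\eta>0$,
$$\mathbb Eb_*^2\le4\eta^2+4k^{-1}\mathbb PF_K^2\mathbb 1\{F_K>\eta k\}+8\tau_nk^{-1}\mathbb PF_K^2 .$$
Thus $\mathbb Eb_*^2\to0$, and $\mathbb E(b_*|b|)\to0$ by the Cauchy–Schwarz inequality.

Apply (C9) with $Q$ proportional to $\sum_iw_i^2\delta_{X_i}$. For every $u>0$, it shows that $A$ is covered by $\mathcal N(u)^2$ closed balls of radius $u|b|$. After truncation, their centers $c$ satisfy $|c_i|\le b_i$. If $a\in A$ lies in the ball with center $c$, then
$$\sum_i|a_i^2-c_i^2|\le2u|b|^2,\qquad\mathbb E_\xi\Big|\sum_i\xi_ic_i^2\Big|\le\Big(\sum_ic_i^4\Big)^{1/2}\le b_*|b|.$$
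Symmetrizing $\sum_ia_i^2$ therefore gives
$$\mathbb E\sigma^2\le(1+\tau_n)s_k(\delta)+4u\,\mathbb E|b|^2+2\mathcal N(u)^2\,\mathbb E(b_*|b|).$$
Since $u$ is arbitrary, (C5) yields $\lim_{\delta\downarrow0}\limsup_n\mathbb E\sigma^2=0$.

Finally, $\mu-\mathbb P=k^{-1}\sum_iw_i(\delta_{X_i}-\mathbb P)$. By symmetrization and Dudley's bound, the expectation in (3) is at most a constant multiple of
$$\mathbb E|b|\int_0^u\sqrt{\log\mathcal N(x)}\,dx+\sqrt{\log\mathcal N(u)}\;\mathbb E\sigma .$$
Letting $n\to\infty$, then $\delta\downarrow0$, then $u\downarrow0$ proves (3). □

In case (ii) we must control $(\mathbb P_n-\mathbb P)g_{\gamma,h}$ at the scale $r_m$, whereas (C3) concerns $\mathbb P_n$ only at the scale $r_n$. The next inequality closes this gap.

**Lemma 5.2** (cf. Bobkov 2004) *Let $z_1,\dots,z_n$ be complex numbers of modulus at most 1, with mean $\bar z$. If $J_1,\dots,J_m$ are drawn without replacement from $\{1,\dots,n\}$, where $m<n$, then*
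$$|\mathbb E(z_{J_1}\cdots z_{J_m})-\bar z^{\,m}|\le\frac m{n-m}.$$

*Proof.* Put $\rho=|\bar z|$, $\Pi_j=z_{J_1}\cdots z_{J_j}$ and $S_j=\sum_{l\le j}(z_{J_l}-\bar z)$. Given the first $j$ draws, $z_{J_{j+1}}-\bar z$ has mean $-S_j/(n-j)$. Consequently $\mathbb E|S_{j+1}|^2\le\mathbb E|S_j|^2+1-\rho^2$ and, for $0\le j<m$,
$$|\mathbb E\Pi_{j+1}-\bar z\,\mathbb E\Pi_j|=\frac{|\mathbb E(\Pi_jS_j)|}{n-j}\le\frac{\sqrt{m(1-\rho^2)}}{n-m}.$$
By telescoping, $|\mathbb E\Pi_m-\bar z^{\,m}|$ is at most this bound times $\sum_{j<m}\rho^j$. The Cauchy–Schwarz inequality gives $(1-\rho^2)(\sum_{j<m}\rho^j)^2\le m(1-\rho^{2m})\le m$, and the claim follows. □

**Lemma 5.3** *For every $K$, $\ \sup_{\gamma\in B_K}|\mathbb Qf_{\gamma,h_k}-Z_n(\gamma)|=o_{\mathbf P}(1)$.*

*Proof.* By (2), the difference equals $(\mathbb Q-\mathbb P)g_{\gamma,h_k}+o_{\mathbf P}(1)$, uniformly on $B_K$. Consider the deterministic class
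$$\mathcal G=\{g_{\gamma,h}:\gamma\in B_K,\ d_{\mathcal H}(h,h^0)\le R/v_k,\ |\mathbb Pg_{\gamma,h}|\le R\}.$$
By (2) and the rate of $h_k$, it contains every $g_{\gamma,h_k}$ with $\gamma\in B_K$, outside an event whose limiting probability is arbitrarily small for large $R$. So it suffices to prove $\|\mathbb Q-\mathbb P\|_{\mathcal G}=o_{\mathbf P}(1)$ for fixed $R$.

Let $(\mu,\mu')$ be $(\mathbb P_k,\mathbb P)$ or, in case (ii), $(\widehat{\mathbb P}_m,\mathbb P_n)$. For $g=g_{\gamma,h}$, the denominator in $D=D_{K,R}(\mu,\mu')$ is at most
$$1+2|\mu f_\gamma|+2|\mu'f_\gamma|+2|\mu'g|+|(\mu-\mu')g|.$$
When $D\le1/2$ the last term can be absorbed, which gives
$$|(\mu-\mu')g|\le4D\,\big(1+|\mu f_\gamma|+|\mu'f_\gamma|+|\mu'g|\big).$$
By Lemma 5.1, $\mu f_\gamma$ and $\mu'f_\gamma$ are $O_{\mathbf P}(1)$ uniformly on $B_K$. Hence (C3) and (CB2) yield, respectively,
$$\|\mathbb P_k-\mathbb P\|_{\mathcal G}=o_{\mathbf P}(1),\qquad\zeta:=\sup_{g\in\mathcal G}\frac{|(\widehat{\mathbb P}_m-\mathbb P_n)g|}{1+|\mathbb P_ng|}=o_{\mathbf P}(1).\tag{4}$$
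The first relation settles case (i). In case (ii), the second reduces the claim to $\|\mathbb P_n-\mathbb P\|_{\mathcal G}=o_{\mathbb P^*}(1)$.

Fix $\epsilon>0$, and fix data for which some $g\in\mathcal G$ has $|(\mathbb P_n-\mathbb P)g|>\epsilon$. Put $t=\pi/\big((\mathbb P_n-\mathbb P)g\big)$, so that
$$|t|\,(1+|\mathbb P_ng|)\le c:=\pi\big(1+(1+R)/\epsilon\big).$$
For an $m$-subset $J$ of $\{1,\dots,n\}$, let $\mathbb P_J$ be the empirical measure of $(X_j)_{j\in J}$. Apply Lemma 5.2 to $z_j=\exp(\mathrm itg(X_j)/m)$. It shows that $\mathbb P_W\exp(\mathrm it\widehat{\mathbb P}_mg)$ is within $m/(n-m)$ of the average over $J$ of $\exp(\mathrm it\mathbb P_Jg)$. Therefore
$$2=|e^{\mathrm it\mathbb P_ng}-e^{\mathrm it\mathbb Pg}|\le\mathbb P_W(2\wedge c\zeta)+\frac m{n-m}+\binom nm^{-1}\sum_J\big(2\wedge c\|\mathbb P_J-\mathbb P\|_{\mathcal G}\big).$$
The right side does not depend on $g$. Its outer expectation tends to zero by (4) and (AB1), because each $\mathbb P_J$ is obtained from $\mathbb P_m$ by permuting coordinates. Markov's inequality now gives $\mathbb P^*(\|\mathbb P_n-\mathbb P\|_{\mathcal G}>\epsilon)\to0$. □

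**Lemma 5.4** *Assume (T). For every $\epsilon\in(0,1)$ there are a finite set $\Gamma\subset\mathcal B$ and a Lipschitz map $\Psi:\mathbb R^\Gamma\to\mathcal B$ such that*
$$\mathbb P\big(\|\gamma_0-\Psi(\mathbb Z|_\Gamma)\|>\epsilon\big)\le3\epsilon,\qquad\limsup_n\mathbf P\big(\|\hat\gamma_n-\Psi(Z_n|_\Gamma)\|>3\epsilon\big)\le5\epsilon .$$

*Proof.* Take $\mathcal C$ from (T), enlarged so that $\mathbb P(\gamma_0\notin\mathcal C)\le\epsilon$, and take $K$ with $\mathcal C^1\subset B_K$. By continuity, compactness and uniqueness of the maximizer, the gap
$$\Delta=\mathbb Z(\gamma_0)-\sup\{\mathbb Z(\gamma):\gamma\in\mathcal C,\ \|\gamma-\gamma_0\|>\epsilon\}$$
is almost surely positive, with $\sup\emptyset=-\infty$. Choose $\eta>0$ with $\mathbb P(\Delta\le3\eta)\le\epsilon$. By Lemma 5.1 and the continuity of $\mathbb Z$, choose $\delta\in(0,\epsilon)$ such that
$$\limsup_n\mathbf P\big(\omega_K(Z_n,\delta)>\eta\big)\le\epsilon,\qquad\mathbb P\Big(\sup_{\gamma,\gamma'\in\mathcal C,\ \|\gamma-\gamma'\|<\delta}|\mathbb Z(\gamma)-\mathbb Z(\gamma')|>\eta\Big)\le\epsilon .$$

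Let $\Gamma\subset\mathcal C$ be a finite $\delta/2$-net of $\mathcal C$. For $z\in\mathbb R^\Gamma$, define
$$I(z)=\{t\in\Gamma:z_t\ge\max z-2\eta\},\qquad\lambda_t(z)=(z_t-\max z+2\eta)_+,\qquad\Psi(z)=\frac{\sum_t\lambda_t(z)\,t}{\sum_t\lambda_t(z)} .$$
The weights are Lipschitz and satisfy $0\le\lambda_t\le2\eta\le\sum_s\lambda_s$, so $\Psi$ is Lipschitz. Also, $\Psi(z)$ lies in the convex hull of $I(z)$.

Outside an event of probability at most $3\epsilon$, we have $\Delta>3\eta$ and $\max_\Gamma\mathbb Z\ge\mathbb Z(\gamma_0)-\eta$. Every point of $I(\mathbb Z|_\Gamma)$ is then within $\epsilon$ of $\gamma_0$. This proves the first inequality. It also shows that $\mathbb P(\mathbb Z|_\Gamma\in\mathcal F)\le3\epsilon$, where
$$\mathcal F=\{z:\operatorname{diam}I(z)>2\epsilon\}.$$
This set is closed, being a finite union of closed sets of the form $\{z:s,t\in I(z)\}$. By (1), $\limsup_n\mathbf P(Z_n|_\Gamma\in\mathcal F)\le3\epsilon$.

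Now use Lemma 5.3 and (C11) or (CB5). Outside events whose $\mathbf P$-probability has upper limit at most $5\epsilon$,
$$\hat\gamma_n\in\mathcal C^{\delta/2},\qquad\omega_K(Z_n,\delta)\le\eta,\qquad Z_n(\hat\gamma_n)\ge\max_\Gamma Z_n-\eta,\qquad Z_n|_\Gamma\notin\mathcal F.$$
The first relation provides $t\in\Gamma$ with $\|t-\hat\gamma_n\|<\delta$. The next two put $t$ in $I(Z_n|_\Gamma)$. The last then gives $\|t-\Psi(Z_n|_\Gamma)\|\le2\epsilon$, and the second inequality follows. □

**Proof of Theorem 3.2** We first show that $\hat\gamma_n\Rightarrow\gamma_0$, i.p. in case (ii), if and only if (T) holds. We write the argument for case (ii); for case (i), replace $\mathbb P_W^*$ by $\mathbb P^*$.

Assume (T). For $\phi\in BL_1$, Lemma 5.4 gives
$$|\mathbb P_W^*\phi(\hat\gamma_n)-\mathbb E\phi(\gamma_0)|\le10\epsilon+2\,\mathbb P_W^*\big(\|\hat\gamma_n-\Psi(Z_n|_\Gamma)\|>3\epsilon\big)+\big|\mathbb P_W^*\phi(\Psi(Z_n|_\Gamma))-\mathbb E\phi(\Psi(\mathbb Z|_\Gamma))\big|.$$
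The functions $\phi\circ\Psi$ are bounded by 1 and have a common Lipschitz constant. By (CB4), or (C8), the last term therefore tends to zero in outer probability, uniformly in $\phi$. So the outer expectation of the supremum over $\phi$ of the left side has upper limit at most $20\epsilon$. As $\epsilon$ is arbitrary, the convergence follows.

Conversely, assume the convergence. Take a compact $\mathcal C$ with $\mathbb P(\gamma_0\notin\mathcal C)\le\epsilon$, and apply (1) to the complement of $\mathcal C^\delta$. This gives (T), and completes part (i).

For part (ii) it remains to change the centering. We claim that $r_m/r_n\to0$. Otherwise $r_m/r_n$ stays in some interval $[c,1]$, with $c>0$, along a subsequence. For a slowly varying function, $\ell(\lambda x)/\ell(x)\to1$ as $x\to\infty$, uniformly in $\lambda\in[c,1]$ (Bingham et al. 1987, Theorem 1.2.1). Thus $\liminf\alpha_m/\alpha_n\ge c^\nu$ along that subsequence, contrary to (AB1). It follows that
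$$r_m(\theta_m-\theta_n)-\hat\gamma_n=-\frac{r_m}{r_n}\,r_n(\theta_n-\theta_0)=o_{\mathbb P^*}(1).$$
Hence $r_m(\theta_m-\theta_n)\Rightarrow\gamma_0$ i.p. if and only if $\hat\gamma_n\Rightarrow\gamma_0$ i.p.

Finally, closed balls are compact in finite dimension, so there $\|\hat\gamma_n\|=O_{\mathbf P}(1)$ implies (T). □

## 6 Appendix: A Counterexample

**Proof of Proposition 3.4** Let $\mathcal B=\Theta=\mathcal H=\ell^2$, with orthonormal basis $(\mathbf e_j)$. Let the observations be copies of $X=\sum_j2^{-j}G_j\mathbf e_j$, where the $G_j$ are independent standard normal variables. Put
$$\mathbf m_{\theta,h}(x)=\langle h,\theta\rangle-\tfrac12\|\theta\|^2,\qquad\theta_0=h^0=0,$$
and take $r_k=v_k=\sqrt k$, $\nu=2$, $\ell\equiv1$ and $m=\lfloor\sqrt n\rfloor$. Let $\bar X_n$ and $\bar Y_m$ be the means of the sample and the resample, and set
$$\hat h=\bar X_n+n^{-1/2}\mathbf e_n,\qquad\hat h_m=\bar Y_m-\bar X_n+m^{-1/2}\mathbf e_m .$$
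The exact maximizers are $\theta_n=\hat h$ and $\theta_m=\hat h_m$. Thus $\hat\gamma_n=U_n+\mathbf e_k$, where $U_n=\sqrt n\,\bar X_n$ in case (i) and $U_n=\sqrt m\,(\bar Y_m-\bar X_n)$ in case (ii). We check the hypotheses of BEF, including those listed in Remark 3.3.

Conditions (AB1), (C2), (C6), (C11) and (CB5) are immediate. The criterion does not depend on $x$, so all the centered empirical processes vanish. This gives (A2), (B2) with modulus $\varphi(\delta)=\delta$, and (C3) and (CB2) with either sign.

The class $\mathcal M_\delta$ consists of the constants in $[-\delta^2/2,0]$, and we may take $F_K=K^2/2$. This gives (C5), (C9), (C10), and their (C4) with $a_k\equiv1$.

In case (i), $U_n$ has the law of $X$. In case (ii), $\mathbb P_W\|U_n\|^2\le n^{-1}\sum_{i\le n}\|X_i\|^2$, which is almost surely bounded. This gives (C1) and (CB1). It also gives (C7) and (CB3), with $L_n=\langle\hat\gamma_n,\cdot\rangle$, $V=-\frac12\langle\cdot,\cdot\rangle$ and zero remainders.

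For each fixed $\gamma$ we have $\langle\mathbf e_k,\gamma\rangle\to0$. For square-integrable random vectors in $\mathbb R^d$, the conditional law of the centered resample mean, multiplied by $\sqrt m$, converges almost surely to the centered normal law with the population covariance as $m,n\to\infty$ (Bickel and Freedman 1981, Section 2). Hence the convergences in (C8) and (CB4) hold with
$$\mathbb Z(\gamma)=\langle X,\gamma\rangle-\tfrac12\|\gamma\|^2 .$$
This process is continuous, has nondegenerate increments, and tends to $-\infty$ as $\|\gamma\|\to\infty$. Its unique maximizer is $\gamma_0=X$. All the hypotheses therefore hold.

However, $\mathbb E\langle U_n,\mathbf e_k\rangle^2\le4^{-k}$, so $\langle\hat\gamma_n,\mathbf e_k\rangle\to1$ in probability. For every compact $\mathcal C\subset\ell^2$ we have $\sup_{\gamma\in\mathcal C}|\langle\gamma,\mathbf e_k\rangle|\to0$. Hence $\mathbf P(\hat\gamma_n\notin\mathcal C^{1/2})\to1$, and (T) fails in both cases. By Theorem 3.2, so do both conclusions. □
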